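\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Manifold Structure and Universal Singularities of the Feasible Set for Generic Bilevel Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper describes the feasible set of a generic smooth bilevel problem with a nonconvex lower level and any number of variables. Its closure is the feasible set of the max-min reformulation of Gadhi and Dempe. Near every point where the lower level satisfies the linear independence constraint qualification (LICQ), this closure is a Lipschitz manifold with boundary, and we identify the boundary. If LICQ holds throughout, its homeomorphism type is stable under perturbation. Slater's condition cannot replace LICQ: the homology of any finite simplicial complex is, up to a shift, a direct summand of the local homology of the feasible set for an open set of problems with strongly convex lower level constraints. An application to Pareto sets and several examples are included.
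\end{abstract}

\section{Introduction}

Bilevel programming models hierarchical decisions in economics, engineering and machine learning. Its feasible set is defined through the global solutions of a parametric problem, and these solutions may jump, split or disappear. Optimality conditions and algorithms both depend on what this set looks like.

Let $\mathcal F_k,\mathcal G_k$, $k=1,\dots,n$, be continuous functions of $(x,y)\in\R^{n_1}\times\R^{n_2}$ with $\mathcal G_k>0$. Let $f$, $\phi_s$ ($s\in S:=\{1,\dots,q\}$) and $\mathcal H_j$ ($j$ in a finite set $J$) be smooth. We consider the multiobjective fractional bilevel problem
\[
\text{(A)}:\quad
\begin{cases}
\R^n_+-\min\limits_{x,y}\ \left(\frac{\mathcal F_1(x,y)}{\mathcal G_1(x,y)},\dots,\frac{\mathcal F_n(x,y)}{\mathcal G_n(x,y)}\right)\\
\text{s.t.}\quad \mathcal H_j(x,y)\le0,\ \forall\, j\in J,\qquad y\in\mathfrak B(x),
\end{cases}
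\]
where $\mathfrak B(x)$ is the set of global solutions of
\[
(\text{A}_x):\quad \min_y\ f(x,y)\quad\text{s.t.}\quad\phi_s(x,y)\le0,\ \forall\, s\in S.
\]
We write $\mathcal M$ for the feasible set of (A). Our results concern this set, so they apply to all upper level objectives at once.

Gadhi and Dempe \cite{GD} replaced $\mathcal M$ by a set $E$ defined through a max-min function $\Psi$. Lara, Pandey and Singh \cite{LPS} derived optimality conditions and duality for (A) from this reformulation. Their necessary conditions assume that $E$ is locally star-shaped and satisfies an Abadie-type condition. Schwarze and Stein \cite{SS} studied enclosures of this kind for graphs of minimal point mappings. It is natural to ask what geometry $E$ actually has.

For ordinary nonlinear programs the answer is classical. Under the Mangasarian--Fromovitz condition, which is generic, a compact feasible set is a manifold with boundary whose homeomorphism type is stable \cite{GJR}. For bilevel problems, Bolte et al.\ \cite{BLPV} showed that smoothness alone gives no more structure than lower semicontinuous minimization. Jongen and Shikhman \cite{JS} treated generic data with $n_1=1$, where $\mathcal M$ is made of curves with kinks and end points. They used the classification of one-parameter singularities \cite{JJT} and pointed out the obstacles in higher dimension; see also \cite{DJS13}. For arbitrary $n_1$, G\"unzel \cite{Gu} proved that the closure of the set of \emph{stationary} points is generically a manifold with boundary. More recently, Jiang et al.\ \cite{JHHZ} obtained lower level regularity at almost every $x$, and showed that the exceptional values of $x$ cannot in general be perturbed away.

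\begin{table}[h!]
\centering
\begin{tabular}{|p{2.3cm}|p{2.8cm}|p{1.7cm}|p{3.9cm}|}
\hline
\textbf{References}&\textbf{Object}&\textbf{Dimension}&\textbf{Generic result}\\ \hline
Jongen, Shikhman \cite{JS}&Bilevel feasible set&$n_1=1$&Curves with kinks and end points\\ \hline
G\"unzel \cite{Gu}&Stationary points&Any&The closure is a manifold with boundary\\ \hline
Jiang et al.\ \cite{JHHZ}&Lower level problem&Any&Regularity at almost every $x$\\ \hline
This paper&Bilevel feasible set&Any&The closure is a manifold with boundary under LICQ; universal singularities without it\\ \hline
\end{tabular}
\caption{Results on the generic structure of parametric and bilevel problems}
\end{table}

We answer the question in every dimension without classifying singularities. Generically, $E$ is the closure of $\mathcal M$ (Theorem \ref{closure}), and it is a Lipschitz manifold with boundary wherever the lower level satisfies LICQ (Theorem \ref{main}). No convexity, uniqueness, strict complementarity or second-order condition is assumed. The idea is that, up to second-order terms, a global solution stays global when its multipliers increase and its slacks decrease. This gives an open cone of directions that never leave $E$. Without LICQ, arbitrarily complicated singularities persist under perturbation (Theorem \ref{universal}), in contrast with the result of \cite{Gu} for stationary points.

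Section 2 collects definitions and tools. Section 3 deals with the single-level reformulation, and Section 4 with the manifold structure. The singularities are constructed in Section 5.

\section{Preliminaries}

We write $w=(x,y)$, and $u^\pm=\max\{\pm u,0\}$ componentwise. Let $X\subset\R^{n_1}$ and $\Theta\subset\R^{n_2}$ be closed balls centered at the origin, with $n_1,n_2\ge1$. All variables are restricted to $W:=X\times\Theta$. We denote by $\mathcal D$ the set of data $D=(f,\phi,\mathcal H)$ of class $C^\infty$ on $W$ which satisfy the boundedness assumption
\begin{itemize}
\item[$(H_0)$] $\max_s\phi_s>0$ on $X\times bd\,\Theta$, and $\max_{s,j}\{\phi_s,\mathcal H_j\}>0$ on $bd\,X\times\Theta$.
\end{itemize}
The set $\mathcal D$ is open in the $C^\infty$ topology, and hence it is a Baire space. A subset is \emph{residual} if it contains a countable intersection of open dense sets.

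Let $\mathcal Q$ be the finite-dimensional space of perturbations which add a function $c+\langle a,y\rangle+b\|y\|^2$ to each of $f,\phi_1,\dots,\phi_q$, with independent coefficients, and a constant to each $\mathcal H_j$.

The lower level Lagrangian is $L(w,\lambda)=f(w)+\sum_s\lambda_s\phi_s(w)$. We say that \emph{LICQ} holds at $w$ if the vectors $\nabla_y\phi_s(w)$ with $\phi_s(w)=0$ are linearly independent. A point $w\in\mathcal M$ is \emph{stable} if LICQ holds at $w$, $\mathcal H(w)<0$, $\mathfrak B(x)=\{y\}$, and its multiplier $\lambda$ satisfies the strong second-order condition
\begin{equation}\label{ssosc}
\langle\nabla^2_{yy}L(w,\lambda)e,e\rangle>0\quad\text{if } e\ne0\text{ and }\langle\nabla_y\phi_s(w),e\rangle=0\text{ whenever }\lambda_s>0.
\end{equation}

Let $\mathbb H^k=\R^{k-1}\times\R_+$. A set is a $k$-dimensional \emph{Lipschitz manifold with boundary} if it is locally bi-Lipschitz homeomorphic to open subsets of $\mathbb H^k$. Its \emph{inner points} are those not on the manifold boundary.

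We use the following two known results.

\begin{lemma}\label{cone}{\rm(see \cite{Ro})}
Let $\Gamma$ be a relatively closed subset of an open ball $\mathbb B$ centered at $0$, and let $\Xi$ be an open convex set containing a vector $\bar p\ne0$. Suppose that $(\Gamma+s\,\Xi)\cap\mathbb B\subseteq\Gamma$ for all $s>0$, and that $0\in bd\,\Gamma$. Then, in a neighborhood of $0$ depending only on $\mathbb B$, $\Xi$ and $\bar p$, the set $\Gamma$ coincides with $\{p'+s\bar p:\ p'\perp\bar p,\ s\ge\gamma(p')\}$ for a Lipschitz function $\gamma$.
\end{lemma}

\begin{lemma}\label{bundle}{\rm(\cite[Section 6]{Si})}
Let $\mathcal E$ be a metric space and let $t$ be a proper continuous map from $\mathcal E$ to an open interval. Suppose that every point of $\mathcal E$ has an open neighborhood admitting a homeomorphism, with first component $t$, onto an open subset of $\R\times\mathbb H^k$. Then $t$ is a locally trivial bundle. In particular, its fibers are homeomorphic.
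\end{lemma}

We also need Sard's theorem in the following form.

\begin{lemma}\label{sard}
Let $\Lambda(\omega,P)$ be a real $C^\infty$ function on an open subset of a product of Euclidean spaces. For almost every $P$, the equations $\Lambda(\omega,P)=0$ and $\nabla_\omega\Lambda(\omega,P)=0$ imply $\nabla_P\Lambda(\omega,P)=0$.
\end{lemma}

\begin{proof}
The set $\{\Lambda=0,\ \nabla_P\Lambda\ne0\}$ is a smooth hypersurface. Its points with $\nabla_\omega\Lambda=0$ are critical for the projection $(\omega,P)\mapsto P$, so Sard's theorem applies.
\end{proof}

\section{Single-level reformulation}

For $w=(x,y)\in W$ and $z\in\Theta$, put
\[
h_0(w,z)=f(x,z)-f(x,y),\qquad h_s(w,z)=\phi_s(x,z)\quad(s\in S),
\]
and define
\[
\Psi(w)=-\min_{z\in\Theta}\ \max_{0\le i\le q}h_i(w,z),\qquad E=\{w\in W:\ \mathcal H(w)\le0,\ \phi(w)\le0,\ \Psi(w)\le0\}.
\]
Let $(A^*)$ be problem (A) with $\mathcal M$ replaced by $E$. In \cite{GD,LPS}, a signed distance is used in place of $\max_s\phi_s$. It has the same sign, so it gives the same set $E$.

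Clearly $\mathcal M\subseteq E\subset int\,W$. Since $\Psi$ is continuous in $(D,w)$, the set $E(D)$ is compact and upper semicontinuous in $D$. The passage of local solutions from (A) to $(A^*)$, which is used in \cite{LPS}, requires some assumption.

\begin{example}
Let $X=\Theta=[-2,2]$, $f=y$, $\phi_1=-x^2$, $\phi_2=y^2-1$ and $\mathcal H=x^2-1$. Then $\mathcal M=[-1,1]\times\{-1\}$ and $E=\mathcal M\cup(\{0\}\times[-1,1])$. For the objective $2-y$, the point $(0,-1)$ solves {\rm(A)} but is not a local solution of $(A^*)$.
\end{example}

Our first result shows that this behavior is exceptional. An analogue for generalized semi-infinite programs was obtained in \cite{GJS}.

\begin{theorem}\label{closure}
For all $D$ in a residual subset of $\mathcal D$, we have $E=cl\,\mathcal M$. For these data, a point of $\mathcal M$ is a (local) weak Pareto solution of {\rm(A)} if and only if it is one of $(A^*)$.
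\end{theorem}

\begin{proof}
Let $U$ be a closed ball with rational center and radius, and let $U'$ be the concentric open ball of twice the radius. We claim that the open set
\[
\mathcal O_U=\{D:\ E(D)\cap U=\emptyset\}\ \cup\ int\,\{D:\ \mathcal M(D)\cap U'\ne\emptyset\}
\]
is dense. Let $w=(x,y)\in E(D)\cap U$ and let $b>0$ be small. Consider any $D'$ within uniform distance $b^5$ of
\[
\big(f+b\|\cdot-y\|^2,\ \ \phi+b\|\cdot-y\|^2-b^5,\ \ \mathcal H-b\big).
\]
Then $y$ is feasible for the lower level of $D'$ at $x$, so that problem has a solution $z$. Feasibility of $z$ and comparison with $y$ give $h_i(w,z)+b\|z-y\|^2\le2b^5$ for all $i$, where $h$ refers to $D$. As $\max_ih_i(w,z)\ge0$, we obtain $\|z-y\|\le\sqrt2\,b^2$. Hence $(x,z)\in\mathcal M(D')\cap U'$ for small $b$, which proves the claim.

If $D$ lies in every $\mathcal O_U$, then $\mathcal M$ is dense in $E$. The last assertion follows because strict improvement of all objectives is an open condition.
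\end{proof}

\section{Manifold structure}

Let $\check w=(\check x,\check y)\in E$ satisfy LICQ. Feasible points of $(\text{A}_{\check x})$ near $\check y$ are limits of strictly feasible points. Thus $\check y$ is a local solution, with a unique multiplier $\check\lambda$. Put
\[
S_0=\{s:\ \phi_s(\check w)=0\},\qquad S_+=\{s:\ \check\lambda_s>0\},\qquad B=S_0\setminus S_+.
\]
We let $\lambda$ vary in $\R^{S_+}$, its other components being zero. The following functions of $(w,\lambda)$ are called the \emph{test functions} at $\check w$:
\begin{itemize}
\item[$(a)$] $-\mathcal H_j(w)$, where $\mathcal H_j(\check w)=0$.
\item[$(b)$] $\sum_{i=0}^q\mu_ih_i(w,z)$, where $z\ne\check y$, $\max_ih_i(\check w,z)=0$, and $\mu$ is a point of the unit simplex with
\[
\mu_ih_i(\check w,z)=0\ \ (0\le i\le q),\qquad\textstyle\sum_i\mu_i\nabla_zh_i(\check w,z)=0.
\]
\item[$(c)$] $\frac12\langle\nabla^2_{yy}L(w,\lambda)e,e\rangle+\sum_{s\in I}\nu_s\langle\nabla_y\phi_s(w),e\rangle$, where $S_+\subseteq I\subseteq S_0$, $e\ne0$, and
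\[
\langle\nabla_y\phi_s(\check w),e\rangle=0\ \ (s\in I),\qquad\textstyle\nabla^2_{yy}L(\check w,\check\lambda)e+\sum_{s\in I}\nu_s\nabla_y\phi_s(\check w)=0.
\]
\end{itemize}
They record the active upper level constraints, the competing lower level points, and the degenerate directions on the faces through $\check y$.

\begin{definition}
A point $\check w\in E$ satisfying LICQ is \emph{regular} if:
\begin{itemize}
\item[$(R_1)$] the map $(w,\lambda)\mapsto(\nabla_yL,\phi_{S_0})$ has a surjective derivative at $(\check w,\check\lambda)$, so that its zero set $\Sigma$ is a manifold near this point;
\item[$(R_2)$] no finite convex combination of test functions, restricted to $\Sigma$, has a critical point at $(\check w,\check\lambda)$.
\end{itemize}
\end{definition}

The part of $(R_2)$ involving $(b)$ is modeled on the symmetric Mangasarian--Fromovitz condition for min-max functions; see \cite{DJS11}.

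\begin{lemma}\label{generic}
Let $D\in\mathcal D$. For almost every $P\in\mathcal Q$ with $D+P\in\mathcal D$, every point of $E(D+P)$ satisfying LICQ is regular.
\end{lemma}

\begin{proof}
Suppose that regularity fails at $\check w$ for $D+P$. Then $(\check w,\check\lambda)$ is a critical point of a function
\begin{align*}
\Lambda={}&\langle\beta,\nabla_yL\rangle+\sum_{s\in S_0}\gamma_s\phi_s-\sum_{j\in J_0}\tau_j\mathcal H_j+\sum_k\sum_{i\in I_k}\mu^k_ih_i(w,z^k)\\
&+\sum_l\Big(\tfrac12\langle\nabla^2_{yy}L\,e^l,e^l\rangle+\sum_{s\in I'_l}\nu^l_s\langle\nabla_y\phi_s,e^l\rangle\Big).
\end{align*}
Here the last three sums consist of finitely many positive multiples of test functions, and $I_k$ is the support of $\mu^k$. Moreover, either some test function occurs or $(\beta,\gamma)\ne0$.

There are countably many choices of the index sets. Fix one, and regard $\Lambda$ as a function of $P$ and $\omega=(w,\lambda,\beta,\gamma,\tau,(z^k,\mu^k)_k,(e^l,\nu^l)_l)$. By $(H_0)$, each $z^k$ lies in $int\,\Theta$. The equations defining $\Sigma$ and the test functions show that $\Lambda=0$ and $\nabla_\omega\Lambda=0$ at the point under consideration.

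By Lemma \ref{sard}, for $P$ outside a null set we also have $\nabla_P\Lambda=0$. Since $\Lambda$ is linear in the data, it then vanishes when the data are replaced by any element of $\mathcal Q$. Take $\|y-\check y\|^2$ for $f$ and all $\phi_s$, and $-1$ for all $\mathcal H_j$. We get
\[
\sum_j\tau_j+\sum_{k,i}\mu_i^k\|z^k-\check y\|^2+\Big(1+\sum_s\check\lambda_s\Big)\sum_l\|e^l\|^2=0,
\]
so no test function occurs. Linear functions in place of $f$ now give $\beta=0$, and constants in place of $\phi_s$ give $\gamma=0$. This is a contradiction.
\end{proof}

The next theorem is the central step.

\begin{theorem}\label{local}
Let $\check w$ be a regular point of $E(D)$. There are an open neighborhood $U$ of $\check w$ and $\delta>0$ such that the following holds for all smooth $D'$ with $\|D'\|_{C^4}\le1$.
\begin{itemize}
\item[$(i)$] The set $\{(t,w):\ |t|<\delta,\ w\in U\cap E(D+tD')\}$ is locally bi-Lipschitz homeomorphic to open subsets of $\R\times\mathbb H^{n_1}$, by maps preserving $t$.
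\item[$(ii)$] For $|t|<\delta$, the inner points of the manifold $U\cap E(D+tD')$ are exactly its stable points.
\end{itemize}
\end{theorem}

\begin{proof}
We work with the data $D+tD'$ and treat $t$ as one more upper level variable, usually omitted from the notation. The derivatives of the data up to order four are bounded uniformly in $D'$, and the data at $t=0$ do not depend on $D'$. Therefore the charts and bounds in Step 1 are uniform in $D'$. In arguments with sequences, $D'$ may vary along the sequence.

\medskip\noindent\emph{Step 1: coordinates.}
By LICQ, the functions $\xi_s=-\phi_s(x,y)$, $s\in S_0$, can be completed by affine functions $\xi_i$ of $y$, $i\in R$, to coordinates in $y$ vanishing at $\check w$. Write $y=\zeta(x,\xi)$ and $\tilde f(x,\xi)=f(x,\zeta(x,\xi))$. Fix $r>0$ so small that, for $(x,t)$ near $(\check x,0)$ and $\|\xi\|_\infty\le3r$, the chart is defined with values in $int\,\Theta$ and
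\begin{equation}\label{pos}
\partial_s\tilde f>0\quad(s\in S_+),\qquad\phi_s<0\quad(s\notin S_0).
\end{equation}
Here $\partial_i$ denotes $\partial/\partial\xi_i$. The Karush--Kuhn--Tucker (KKT) points near $\check w$ are given by
\[
\xi_{S_+}=0,\qquad\partial_R\tilde f=0,\qquad0\le\xi_B\perp\partial_B\tilde f\ge0.
\]
In these coordinates, $L=\tilde f-\sum_{s\in S_+}\lambda_s\xi_s$. Hence $(R_1)$ says that the $n_2+|B|$ functions $\xi_{S_0}$, $\partial_B\tilde f$, $\partial_R\tilde f$ have independent gradients in $w$. Complete them by affine functions $v\in\R^{n_1-|B|}$ to coordinates vanishing at $\check w$.

Following Kojima \cite{Ko}, set $\xi_B=u^+$ and $\partial_B\tilde f=u^-$ with $u\in\R^B$. This gives a bi-Lipschitz parametrization $p=(u,v,t)\mapsto(t,w(p))$ of the KKT points near $(0,\check w)$. The points $p=(0,v,0)$, with their multipliers, parametrize $\Sigma$. All points of $E$ near $\check w$ are KKT points, so it suffices to study the relatively closed set
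\[
\Gamma=\{p:\ \mathcal H(w(p))\le0,\ \Psi(w(p))\le0\}.
\]

Let $(x,\xi)$ be the coordinates of $w(p)$. For $d\in\R^{B\cup R}$, extended by zero on $S_+$, Taylor's formula gives
\[
g(p,d):=\tilde f(x,\xi+d)-\tilde f(x,\xi)=\langle u^-,d_B\rangle+\langle A(p,d)d,d\rangle,
\]
where $A(p,d)$ is the $(B\cup R)$-block of $\int_0^1(1-s)\nabla^2_{\xi\xi}\tilde f(x,\xi+sd)\,ds$. Both $w(p)$ and $A(p,d)$ are smooth functions of $(u^+,u^-,v,t,d)$ with bounded first and second derivatives. Define the continuous function
\begin{equation}\label{m}
m(p)=\min\{g(p,d):\ \|d\|_\infty\le r,\ d_B\ge-u^+\}\le0.
\end{equation}

Let $V$ be an open neighborhood of $\check y$ whose points have $\|\xi\|_\infty<r/2$ for all small $p$. Feasible points in the chart are limits of strictly feasible ones. Also, by \eqref{pos}, lowering a positive coordinate in $S_+$ to zero strictly lowers $\tilde f$. Thus, for small $p$,
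\begin{equation}\label{near}
p\in\Gamma\ \Longrightarrow\ m(p)=0\ \Longrightarrow\ \max_ih_i(w(p),z)\ge0,\quad\forall\,z\in V.
\end{equation}

\medskip\noindent\emph{Step 2: a direction along $\Sigma$.}
For a minimizer $d$ in \eqref{m}, let
\[
\sigma(p,d)=\sum_{i\in B:\,u_i<0}d_i+\sum_{i\in B:\,u_i>0}\big(\partial_ig(p,d)\big)^+\ge0,
\]
where $\partial_ig=\partial g/\partial d_i$. Put $Q=2A(0,0)$. Let $\mathcal C$ consist of the pairs $(d,d/\|d\|)$, where $d\ne0$ is a minimizer for $m(0)$, and of the pairs $(0,e)$ with
\begin{equation}\label{ker}
\|e\|=1,\qquad(Qe)_R=0,\qquad e_i(Qe)_i=0\quad(i\in B).
\end{equation}

\emph{Claim.} Let $p_k\to0$, let $d_k\ne0$ be a minimizer for $m(p_k)$, and suppose that $\sigma(p_k,d_k)=O(\|d_k\|^2)$. Then every cluster point $(d,e)$ of $(d_k,d_k/\|d_k\|)$ lies in $\mathcal C$.

If $d\ne0$, this follows by continuity. Let $d=0$, and pass to a subsequence converging to $(0,e)$ on which the signs of the $u_i$ are constant. The bound $\|d\|_\infty\le r$ is then eventually inactive, and
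\[
\partial_ig(p_k,d_k)=(Qd_k)_i+o(\|d_k\|)\qquad\text{if } i\in R\text{ or }u_i\ge0.
\]
There are four cases.
\begin{itemize}
\item If $i\in R$, then $\partial_ig=0$, so $(Qe)_i=0$.
\item If $u_i>0$, then $0\le\partial_ig\le\sigma$, so $(Qe)_i=0$.
\item If $u_i=0$, then $(d_k)_i\,\partial_ig=0$, so $e_i(Qe)_i=0$.
\item If $u_i<0$, then $0\le(d_k)_i\le\sigma$, so $e_i=0$.
\end{itemize}
This proves the claim. Taking $p_k=0$, for which $\sigma=0$, we see that $\mathcal C$ is compact.

Next we show that, for $(d,e)\in\mathcal C$, the vector $\nabla_v\langle A(0,d)e,e\rangle$ is a positive multiple of the gradient of a test function restricted to $\Sigma$. Let $x(v),\xi(v)$ correspond to $p=(0,v,0)$.

Suppose first that $d\ne0$, and put $z(v)=\zeta(x(v),\xi(v)+d)$. The point $z(0)$ minimizes $\max_ih_i(\check w,\cdot)$ with value zero. Hence it has a multiplier $\mu$ as in $(b)$, and $\mu_0>0$ by LICQ in the chart. For $s\in S_0$, the value $\phi_s(x(v),z(v))=-d_s$ is constant. Consequently,
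\[
\mu_0\|d\|^2\langle A(p,d)e,e\rangle=\sum_i\mu_ih_i(w(p),z(v)).
\]
Since $\sum_i\mu_i\nabla_zh_i=0$ at $v=0$, the gradient of the right-hand side at $v=0$ is unchanged if $z(v)$ is frozen at $z(0)$. This gives a test function of type $(b)$.

Suppose now that $d=0$. Put $\hat e(v)=D_\xi\zeta(x(v),\xi(v))e$ and $I=S_+\cup\{i\in B:\ e_i=0\}$. By \eqref{ker}, the vector $\nu=\nabla^2_{\xi\xi}\tilde f(\check x,0)e$ is supported on $I$. On $\Sigma$ we have $\nabla_yL=0$, so $\nabla^2_{\xi\xi}\tilde f=D_\xi\zeta^T\,\nabla^2_{yy}L\,D_\xi\zeta$. Also, for $s\in S_0$, the vector $-D_\xi\zeta^T\nabla_y\phi_s$ is the $s$th unit vector. Hence $(I,\hat e(0),\nu)$ satisfies the equations in $(c)$, and on $\Sigma$,
\[
\langle A(p,0)e,e\rangle=\tfrac12\langle\nabla^2_{yy}L\,\hat e(v),\hat e(v)\rangle+\sum_{s\in I}\nu_s\langle\nabla_y\phi_s,\hat e(v)\rangle.
\]
The right-hand side is stationary in $\hat e$ at $v=0$, so $\hat e(v)$ may be frozen as before.

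Consider these vectors together with the $v$-gradients of the test functions of type $(a)$, and of type $(b)$ with $z\notin V$. They form a compact set, whose convex hull does not contain zero by $(R_2)$. By separation, there is $\bar v$ such that
\begin{equation}\label{sep}
\text{each of these vectors has inner product at least $3$ with $\bar v$.}
\end{equation}
If $B=\emptyset$, we may take $\bar v\ne0$.

\medskip\noindent\emph{Step 3: a cone of directions.}
For $\varepsilon>0$, put
\[
\bar p=\big(-\varepsilon(1,\dots,1),\bar v,0\big),\qquad\Xi=\{\dot p:\ \|\dot p-\bar p\|_\infty<\varepsilon/2\}.
\]
We show that $\varepsilon$ and an open ball $\mathbb B$ about $0$ can be chosen so that the following holds for $p\in\mathbb B$, $\dot p\in\Xi$ and all sufficiently small $s>0$:
\begin{itemize}
\item[$(P_1)$] if \eqref{m} has a nonzero minimizer, then $m(p-s\dot p)<m(p)$;
\item[$(P_2)$] if $\max_ih_i(w(p),\cdot)$ has a minimizer outside $V$, then $\Psi(w(p-s\dot p))>\Psi(w(p))$;
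\item[$(P_3)$] if $\mathcal H_j(w(p))\ge0$, then $\mathcal H_j(w(p-s\dot p))>\mathcal H_j(w(p))$.
\end{itemize}

For $(P_1)$, let $d\ne0$ be a minimizer and $e=d/\|d\|$. Define $d(s)$ by subtracting $s\varepsilon/2$ from each $d_i$ with $u_i>0$ and $\partial_ig(p,d)>0$. Along $p-s\dot p$, every $u_i$ increases at a rate above $\varepsilon/2$. Hence $d(s)$ is admissible for $m(p-s\dot p)$. The right derivative of $g(p-s\dot p,d(s))$ at $s=0$ is at most
\begin{equation}\label{der}
-\frac\varepsilon2\,\sigma(p,d)-\|d\|^2\Big(\big\langle\nabla_v\langle A(p,d)e,e\rangle,\bar v\big\rangle-C\varepsilon\Big),
\end{equation}
with $C$ independent of $\varepsilon$. We require $C\varepsilon\le1$. Suppose that \eqref{der} is nonnegative along a sequence $p_k\to0$. Then $\sigma(p_k,d_k)=O(\|d_k\|^2)$. By the claim and \eqref{sep}, the expression in parentheses is eventually positive, a contradiction. So $(P_1)$ holds on a small ball.

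For $(P_2)$, let $z\notin V$ be a minimizer. The minimum is nonpositive, so $z\in int\,\Theta$. For each index $i$ attaining the maximum at $z$, let $-b_i$ be the right derivative of $h_i(w(p-s\dot p),z)$ at $s=0$. Let $\mu$ be any point of the unit simplex, supported on these indices, with $\sum_i\mu_i\nabla_zh_i=0$. As $p\to0$, all cluster points of such pairs $(z,\mu)$ are as in $(b)$, with $z\notin V$. Thus \eqref{sep} gives, uniformly,
\[
\sum_i\mu_ib_i\ge3-C'\varepsilon-o(1),
\]
with $C'$ independent of $\varepsilon$. This is positive when $C'\varepsilon\le1$ and $\mathbb B$ is small. By Motzkin's theorem of the alternative, there is $\dot z$ with $\langle\nabla_zh_i,\dot z\rangle<b_i$ for all these indices. Evaluating at $z+s\dot z$ proves $(P_2)$.

The same estimate for the test functions of type $(a)$ gives $(P_3)$, because the other upper level constraints stay inactive.

\medskip\noindent\emph{Step 4: proof of $(i)$.}
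Let $p\in\Gamma\cap\mathbb B$, and consider a segment in $\mathbb B$ starting at $p$ with direction $\dot p\in\Xi$. Suppose that the minimum of $m$ on the segment is negative. It is attained at a point other than $p$, where \eqref{m} has a nonzero minimizer. This contradicts $(P_1)$, so $m=0$ on the segment.

Suppose next that the maximum of $\Psi(w(\cdot))$ on the segment is positive. It is attained at a point other than $p$, and the corresponding minimizer $z$ lies outside $V$ by \eqref{near}. This contradicts $(P_2)$. Likewise, $(P_3)$ gives $\mathcal H\le0$ on the segment. Therefore
\begin{equation}\label{inv}
\big((\Gamma\cap\mathbb B)+s\,\Xi\big)\cap\mathbb B\subseteq\Gamma,\qquad\forall\,s>0.
\end{equation}

If $0$ is interior to the slice $\Gamma\cap\{t=0\}$, then $-s_0\bar p\in\Gamma\cap\mathbb B$ for some $s_0>0$ independent of $D'$. By \eqref{inv}, $\Gamma$ then contains a fixed neighborhood of $0$. Otherwise Lemma \ref{cone} applies, and $(p',s)\mapsto p'+(\gamma(p')+s)\bar p$, $s\ge0$, is a bi-Lipschitz parametrization of $\Gamma$ in a fixed neighborhood of $0$. It preserves $t$, because the $t$-component of $\bar p$ is zero. This proves $(i)$.

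\medskip\noindent\emph{Step 5: proof of $(ii)$.}
Fix $t$. The inner points of the manifold correspond to the interior points of the slice of $\Gamma$. Let $p$ be such a point and $w(p)=(x,y)$. Then $p-s\bar p\in\Gamma$ for small $s>0$, so $\mathcal H(w(p))<0$ by $(P_3)$.

Suppose that $z\ne y$ is feasible and $f(x,z)\le f(x,y)$. If $z\in V$, then \eqref{pos} and $m(p)=0$ show that $z$ gives a nonzero minimizer in \eqref{m}, contrary to $(P_1)$. If $z\notin V$, then $z$ minimizes $\max_ih_i(w(p),\cdot)$, contrary to $(P_2)$. Thus $\mathfrak B(x)=\{y\}$.

Condition \eqref{ssosc} says that the principal block of $A(p,0)$ indexed by $R\cup\{i:\ u_i\ge0\}$ is positive definite. This block is positive semidefinite at every interior point. Indeed, raise the vanishing $u_i$ slightly, apply the second-order necessary condition to the minimizer $d=0$ in \eqref{m}, and pass to the limit. Suppose that the block has a unit kernel vector $e$, extended by zero. If $\mathbb B$ is small, compactness shows that $e$ is close to a solution of \eqref{ker}. Then \eqref{sep} gives $\langle A(p-s(0,\bar v,0),0)e,e\rangle<0$ for small $s>0$. This is impossible, since that point is interior and has the same $u$. Hence $w(p)$ is stable.

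Conversely, let $w(p)$ be stable. In a small coordinate box about $y$, the function $\tilde f$ is increasing in the coordinates with positive multipliers and convex in the others. This persists for $p'$ near $p$, so the KKT point $w(p')$ is optimal in that box. Outside the box, the inequality $\max_ih_i>0$ persists by compactness, and so does $\mathcal H<0$. Hence $p'\in\Gamma$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Let $n_1$, $n_2$ and the numbers of constraints be arbitrary.
\begin{itemize}
\item[$(i)$] For all $D$ in a residual subset of $\mathcal D$, we have $E=cl\,\mathcal M$, and the points of $E$ satisfying LICQ form an $n_1$-dimensional Lipschitz manifold with boundary. Its inner points are exactly the stable points.
\item[$(ii)$] Let $\mathcal D_0$ be the open set of data for which LICQ holds on all of $E$. For all $D$ in an open dense subset of $\mathcal D_0$, the conclusions of $(i)$ hold, and $E(\tilde D)$ is homeomorphic to $E(D)$ whenever $\|\tilde D-D\|_{C^4}$ is small enough.
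\end{itemize}
\end{theorem}

\begin{proof}
Call $D$ regular if every point of $E(D)$ satisfying LICQ is regular. Such data are dense by Lemma \ref{generic}.

$(i)$ Let $E_k(D)$ be the set of $w\in E(D)$ such that $\|\sum_sc_s\nabla_y\phi_s(w)\|\ge\|c\|/k$ for all $c$ supported on $\{s:\ \phi_s(w)>-1/k\}$. These sets are compact and upper semicontinuous in $D$. Their union over $k$ is the set of points satisfying LICQ, which is open in $E$.

If $D$ is regular, cover $E_k(D)$ by finitely many neighborhoods from Theorem \ref{local}. The manifold assertions then hold near $E_k(\tilde D)$ for all $\tilde D$ near $D$. So, for each $k$, they hold on an open dense set of data. Intersect these sets with the residual set of Theorem \ref{closure}.

$(ii)$ Let $D\in\mathcal D_0$ be regular, and cover $E(D)$ in the same way. For some $\delta>0$ and every $D'$ with $\|D'\|_{C^4}\le1$, the set
\[
\mathcal E=\{(t,w):\ |t|<\delta,\ w\in E(D+tD')\}
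\]
satisfies the assumptions of Lemma \ref{bundle}. Hence all sets $E(\tilde D)$ with $\|\tilde D-D\|_{C^4}<\delta$ are homeomorphic manifolds with boundary. Their inner points are the stable points. These are dense and belong to $\mathcal M(\tilde D)$. The union of these $C^4$-neighborhoods is the required open dense set.
\end{proof}

\begin{remark}
No qualification is imposed at the competing points $z$, so $\mathcal M$ need not be closed and the lower level value function may be discontinuous. If LICQ holds at all lower level feasible points, as for a fixed box or ball, then $\phi$ need not be perturbed in Lemma \ref{generic}. Indeed, every $\mu_0^k$ is then positive, and $\gamma=0$ follows from $\beta=0$ and LICQ.
\end{remark}

It follows that the global topology of the feasible set is determined by the region in which the classical implicit function approach works.

\begin{corollary}
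Let $D$ be as in Theorem \ref{main}$(ii)$, and let $X_0$ be the set of $x$ for which there is a stable point $(x,y(x))$. Then $X_0$ is open and has finitely many components, and $X_0$, $\mathcal M$ and $E$ are homotopy equivalent. The graphs of $y(\cdot)$ over distinct components of $X_0$ have disjoint closures.
\end{corollary}

\begin{proof}
The projection $(x,y)\mapsto x$ is injective on the inner points of $E$. By invariance of domain, it is a homeomorphism onto the open set $X_0$. The boundary of the compact manifold $E$ has a collar \cite{Br}. Pushing inward along it shows that the inclusions of the set of inner points into $\mathcal M$ and into $E$ are homotopy equivalences. The remaining assertions follow.
\end{proof}

The method also applies to ordinary multiobjective problems. Smale \cite{Sm} and de Melo \cite{dM} described generic sets of Pareto \emph{critical} points, and the strongly convex case is studied in \cite{HHIKT}. We obtain the structure of the global solution set without convexity.

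\begin{corollary}
Let $\ell\ge2$ and $n_2\ge2\ell-3$. Let $f_1,\dots,f_\ell\in C^\infty(\R^{n_2})$ satisfy $f_i(y)\ge c\|y\|^2-C$ with $c>0$. For almost all small $(a_i,b_i)_i$, the weak Pareto set of the functions $f_i(y)+\langle a_i,y\rangle+b_i\|y\|^2$ is a compact $(\ell-1)$-dimensional Lipschitz manifold with boundary.
\end{corollary}

\begin{proof}
Write $f_i$ for the perturbed functions. The weak Pareto set is closed. It is bounded because each of its points has $f_i(y)\le f_i(0)$ for some $i$.

The $\ell\times n_2$ matrices of rank at most $\ell-2$ have codimension $2(n_2-\ell+2)>n_2$. So, for almost every perturbation, the Jacobian has rank at least $\ell-1$ everywhere. At a weak Pareto point $\check y$, choose $i$ such that the gradients $\nabla f_s(\check y)$, $s\ne i$, are independent.

Consider the lower level data $f=f_i$ and $\phi_s=f_s(y)-x_s$, $s\ne i$. Take $X$ and $\Theta$ large, and add an upper level constraint $\|x\|^2\le k$ which is inactive at $\check w=((f_s(\check y))_{s\ne i},\check y)$. Countably many such choices suffice. By Lemma \ref{generic} and Fubini's theorem, all these points $\check w$ are regular for almost every perturbation.

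A point $y$ near $\check y$ is weakly Pareto optimal exactly when $((f_s(y))_{s\ne i},y)\in E$. These are the points of $E$ at which all $\phi_s$ vanish. In the coordinates of Theorem \ref{local} with $t=0$, they form the set $\Gamma\cap\{u\le0\}$. This set also satisfies \eqref{inv}, because the directions in $\Xi$ decrease $u$. Lemma \ref{cone} completes the proof.
\end{proof}

The following example shows how a splitting of the solution becomes a boundary point.

\begin{example}
Let $f=\frac12(y_1^2+y_2^2)+2y_1y_2+\langle x,y\rangle$, with constraints $y\ge0$ and $\|y\|^2\le1$. At the origin, strict complementarity and \eqref{ssosc} fail. Along the ray $x_1=x_2<0$ there are two global solutions. Nevertheless the origin is regular, since $(R_1)$ holds and there are no test functions.

Here $y=u^+$ and $\nabla_yf=u^-$. Near the origin, the solutions are $0$ if $x\ge0$, $(-x_1,0)$ if $x_1\le\min\{x_2,0\}$, and $(0,-x_2)$ if $x_2\le\min\{x_1,0\}$. In the coordinates $u$, these three pieces form the half-plane $u_1+u_2\le0$.
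\end{example}

\section{Universal singularities}

Without LICQ, two upper level variables already destroy the manifold structure. Related branching effects are discussed in \cite{DJS13}.

\begin{example}
Let $f=x_1y-y^2$, with constraints $-x_2\le y\le x_2$. For $C^2$-close data, the lower level minimizes a strictly concave function over $\alpha(x)\le y\le\beta(x)$. Near the origin, the functions
\[
a=\int_0^1\partial_yf\big(x,\alpha+s(\beta-\alpha)\big)\,ds,\qquad b=\beta-\alpha
\]
are coordinates in $x$. Locally, $E=\mathcal M$ is the union of $\{a\ge0,\ b\ge0,\ y=\alpha\}$ and $\{a\le0,\ b\ge0,\ y=\beta\}$. These two quadrants share only their vertex.
\end{example}

In this example the lower level feasible set collapses to a point. Our last result shows that excluding such a collapse does not help. Homology is taken with integer coefficients.

\begin{theorem}\label{universal}
Let $\mathcal K$ be a finite simplicial complex. There are dimensions $n_1,n_2$, an integer $k$ and a nonempty $C^2$-open subset of $\mathcal D$ on which the following holds.
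\begin{itemize}
\item[$(i)$] For every $x\in X$, the functions $\phi_s(x,\cdot)$ are strongly convex and satisfy Slater's condition. In particular, $E=\mathcal M$.
\item[$(ii)$] There is $\check w\in\mathcal M$ such that, for every $j$, the reduced homology group $\tilde H_j(\mathcal K)$ is a direct summand of $H_{j+k+1}(\mathcal M,\mathcal M\setminus\{\check w\})$.
\end{itemize}
\end{theorem}

\begin{proof}
Regard $\mathcal K$ as a family of subsets of $S=\{1,\dots,q\}$ that contains $\emptyset$. By increasing $q$, assume $S\notin\mathcal K$. Let $\mathcal T$ be the family of subsets of $S$ not in $\mathcal K$.

The lower level variable is $y=(y_0,z)$, where $y_0\in\R$ and $z=(z_T)_{T\in\mathcal T}\in\R^N$, with $z_T\in\R^q$ and $N=q|\mathcal T|$. The upper level variable is $x=(c_s,a_s)_{s\in S}$, with $c_s\in\R$ and $a_s\in\R^N$. Let $X$ and $\Theta$ have radii $1/8$ and $2$. The model data are $\mathcal H=\|x\|^2-1/100$ and
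\[
f=y_0-2\|z\|^2,\qquad\phi_s=c_s+\langle a_s,z\rangle-y_0+\|y\|^2+2q\sum_{T\ni s}\|z_T\|^2.
\]
Assumption $(H_0)$ holds, and $y=(1/2,0)$ is a Slater point for every $x\in X$. Thus $(i)$ holds for all $C^2$-close data.

We work in a small open ball $U$ about $w=0$, with data sufficiently $C^2$-close to the model. Put
\[
\kappa_s=-\frac{\partial_{y_0}f}{\partial_{y_0}\phi_s},\qquad b_s=\nabla_zf+\kappa_s\nabla_z\phi_s,\qquad\sigma_s=-\phi_s.
\]
The $\kappa_s$ are close to $1$ on $U$. With $\lambda_s=\kappa_s\mu_s$, the KKT conditions read
\begin{equation}\label{kkt}
0\le\sigma\perp\mu\ge0,\qquad\sum_s\mu_s=1,\qquad\sum_s\mu_sb_s=0.
\end{equation}
For the model, the map $w\mapsto(y,\sigma,b)$ fixes $0$ and has an invertible derivative there. For close data, it is therefore a diffeomorphism of $U$ onto a neighborhood of $0$. We use it as a coordinate system and let $\check w$ be its origin.

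\medskip\noindent\emph{Claim 1. If $w\in\mathcal M\cap U$, then \eqref{kkt} holds for some $\mu$, and the support of $\sigma$ belongs to $\mathcal K$.}

The first assertion follows from Slater's condition. Suppose that the support $T$ of $\sigma$ belongs to $\mathcal T$. Fewer than $q$ constraints are active, so some unit vector $e$ in the block $z_T$ is orthogonal to all their $y$-gradients. By the KKT conditions, $e$ is also orthogonal to $\nabla_yf$.

Move along $(y_0+\frac32\theta^2,\ z+\theta e)$. The objective and the active constraints have no first-order term in $\theta$. The coefficient of $\theta^2$ is close to $\frac32-2$ for $f$, and close to $1-\frac32$ for each active $\phi_s$, since $s\notin T$. This gives better feasible points, a contradiction.

\medskip\noindent\emph{Claim 2. If $w\in U$ satisfies \eqref{kkt} with $\sum_{s\in T}\mu_s\ge1/q$ for all $T\in\mathcal T$, then $w\in\mathcal M$.}

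For the model, the $y$-Hessian of $f+\sum_s\mu_s\phi_s$ is at least twice the identity. Hence $L(x,\cdot,\lambda)$ is convex on $\Theta$ for close data, and the KKT conditions give global optimality.

\medskip
Now consider the cone $Z=\{\sigma\in\R^q_+:\ \operatorname{supp}\sigma\in\mathcal K\}$ over $\mathcal K$, and the vector space
\[
\mathcal V=\Big\{v=(y,\alpha)\in\R^{n_2}\times(\R^N)^q:\ \sum_s\alpha_s=0\Big\},\qquad k=\dim\mathcal V.
\]
Let $\bar b$ be the mean of the $b_s$. By Claim 1, the map
\[
\pi(y,\sigma,b)=\big(\sigma,\,(y,(b_s-\bar b)_s)\big)
\]
sends $\mathcal M\cap U$ into $Z\times\mathcal V$. Only $\check w$ is sent to $0$, because equal vectors $b_s$ must vanish by \eqref{kkt}.

We construct a map in the opposite direction. For nonzero $(\sigma,v)\in Z\times\mathcal V$ with $v=(y,\alpha)$, put
\[
\rho=\tfrac12\max\{\|\sigma\|_\infty,\|v\|\},\qquad\mu_s=\frac{(\rho-\sigma_s)^+}{\sum_i(\rho-\sigma_i)^+}.
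\]
Every $T\in\mathcal T$ contains an index $s$ with $\sigma_s=0$. Hence the denominator is positive, and $\mu_s\ge1/q$ for such $s$. Define $\iota(0)=\check w$ and
\[
\iota(\sigma,v)=\Big(y,\ \big((\sigma_s-\rho)^+\big)_s,\ \big(\alpha_s-\textstyle\sum_i\mu_i\alpha_i\big)_s\Big).
\]
This map is continuous, and its values satisfy \eqref{kkt} with the multiplier $\mu$. At $\check w$ we take $\mu_s=1/q$. By Claim 2, $\iota$ maps a neighborhood $\mathcal N$ of $0$ in $Z\times\mathcal V$ into $\mathcal M\cap U$.

The homotopy $(\sigma,v)\mapsto\big(((\sigma_s-\theta\rho)^+)_s,v\big)$, $\theta\in[0,1]$, joins the inclusion of $\mathcal N$ to $\pi\circ\iota$. It stays in $Z\times\mathcal V$ and sends no nonzero point to $0$. By excision, the composition
\[
H_*(\mathcal N,\mathcal N\setminus\{0\})\xrightarrow{\ \iota_*\ }H_*(\mathcal M,\mathcal M\setminus\{\check w\})\xrightarrow{\ \pi_*\ }H_*\big(Z\times\mathcal V,(Z\times\mathcal V)\setminus\{0\}\big)
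\]
is an isomorphism. Finally, $Z\times\mathcal V$ is the open cone over the $k$-fold suspension of $\mathcal K$. So the last group in degree $j+k+1$ is $\tilde H_j(\mathcal K)$, which proves $(ii)$.
\end{proof}

\begin{remark}
The total local homology of a manifold with boundary is $0$ or $\mathbb Z$. Taking three points for $\mathcal K$ already gives an open set of problems whose feasible sets are not manifolds with boundary. Other choices give any prescribed finite torsion group as a summand. Thus LICQ in Theorem \ref{main} cannot be weakened to the Mangasarian--Fromovitz condition, nor to Slater's condition for convex constraints.
\end{remark}

\section{Conclusions}

For generic smooth data, the max-min reformulation describes exactly the closure of the bilevel feasible set. Under lower level LICQ, this set has the same two properties as the feasible set of a generic nonlinear program: it is a manifold with boundary, and its homeomorphism type is stable. Its inner points are the unique, strongly stable responses at which no upper level constraint is active. Without LICQ, singularities of arbitrary homological complexity persist under perturbation.

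We have not determined the full local topology at points where LICQ fails, nor proved stability of the homeomorphism type in their presence. These questions, and the nonsmooth data of \cite{LPS}, are left for further work.

\begin{thebibliography}{99}
\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372 (2024).
\bibitem{Br} M. Brown, Locally flat imbeddings of topological manifolds, Ann. of Math. 75 (1962).
\bibitem{dM} W. de Melo, On the structure of the Pareto set of generic mappings, Bol. Soc. Brasil. Mat. 7 (1976).
\bibitem{DJS11} D. Dorsch, H. Th. Jongen, V. Shikhman, On topological properties of min-max functions, Set-Valued Var. Anal. 19 (2011).
\bibitem{DJS13} D. Dorsch, H. Th. Jongen, V. Shikhman, On intrinsic complexity of Nash equilibrium problems and bilevel optimization, J. Optim. Theory Appl. 159 (2013).
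\bibitem{GD} N. Gadhi, S. Dempe, Necessary optimality conditions and a new approach to multiobjective bilevel optimization problems, J. Optim. Theory Appl. 155 (2012).
\bibitem{GJR} J. Guddat, H. Th. Jongen, J.-J. R\"uckmann, On stability and stationary points in nonlinear optimization, J. Austral. Math. Soc. Ser. B 28 (1986).
\bibitem{Gu} H. G\"unzel, Stationary point sets: convex quadratic optimization is universal in nonlinear optimization, SIAM J. Optim. 24 (2014).
\bibitem{GJS} H. G\"unzel, H. Th. Jongen, O. Stein, On the closure of the feasible set in generalized semi-infinite programming, Cent. Eur. J. Oper. Res. 15 (2007).
\bibitem{HHIKT} N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM J. Optim. 30 (2020).
\bibitem{JHHZ} X. Jiang, C. He, M. Hong, S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409 (2026).
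\bibitem{JJT} H. Th. Jongen, P. Jonker, F. Twilt, Critical sets in parametric optimization, Math. Program. 34 (1986).
\bibitem{JS} H. Th. Jongen, V. Shikhman, Bilevel optimization: on the structure of the feasible set, Math. Program. 136 (2012).
\bibitem{Ko} M. Kojima, Strongly stable stationary solutions in nonlinear programs, in: Analysis and Computation of Fixed Points, Academic Press (1980).
\bibitem{LPS} F. Lara, R. Pandey, V. Singh, Optimality conditions and duality for multiobjective fractional bilevel optimization problems, arXiv preprint (November 2025).
\bibitem{Ro} R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\R^n$, Nonlinear Anal. 3 (1979).
\bibitem{SS} S. Schwarze, O. Stein, The improvement function reformulation for graphs of minimal point mappings, J. Optim. Theory Appl. 208 (2026), article 99.
\bibitem{Si} L. C. Siebenmann, Deformation of homeomorphisms on stratified sets, Comment. Math. Helv. 47 (1972).
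\bibitem{Sm} S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: Dynamical Systems, Academic Press (1973).
\end{thebibliography}

\end{document}
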